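# The Optimal Smooth Surrogate for Log-Concave Sampling under Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Penalty methods replace a distribution truncated to a convex body by a surrogate whose potential is $\mathcal O(\lambda^{-2})$-smooth. The surrogates in current use have Wasserstein bias at least of order $\lambda$. We ask how small the bias can be for an arbitrary surrogate of the same smoothness. For every convex body and every $q\in[1,\infty)$, the answer in Wasserstein-$q$ distance is of order $\lambda^{1+1/q}$. Among log-concave surrogates we also determine the exact leading constant, assuming a strongly convex potential when $q=1$. For $q>1$, this constant is attained by the usual Moreau envelope once the constraint set has been shrunk by $\sqrt{\pi/2}\,\lambda$. The same shift gives the optimal order for Bregman and Gauge penalties. We prove non-asymptotic bounds that are polynomial in the dimension and deduce improved guarantees for penalized Langevin algorithms.

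## 1 Introduction

Let $\mathcal K\subset\mathbb R^p$ be a convex body and $f$ a smooth convex function. We wish to sample from
$$\nu(\mathrm dx)\propto e^{-f(x)}\,\mathbf 1_{\mathcal K}(x)\,\mathrm dx .$$
The density jumps at $\partial\mathcal K$, so the standard theory of Langevin algorithms does not apply. A common remedy is to run the sampler on a surrogate $\mu$ with a smooth potential on all of $\mathbb R^p$. The law $\nu_n$ of the $n$-th iterate then satisfies
$$\mathsf W_q(\nu_n,\nu)\le \mathsf W_q(\nu_n,\mu)+\mathsf W_q(\mu,\nu).\tag{1}$$
The cost of making the first term small grows with the smoothness constant of $\mu$. The quality of a surrogate is therefore measured by its bias at a given smoothness.

The standard choice is $\mu\propto\exp(-f-\operatorname{dist}(\cdot,\mathcal K)^2/2\lambda^2)$ [BDMP17, GHZ24]. Yu, Zhang and Yu [YZY24] extend it to Bregman and Gauge projections. They bound the bias by $\lambda^{\min(1,\,1/p+1/q)}$, up to a logarithm, and prove an $\Omega(\lambda)$ lower bound under a moment condition. For bodies with $C^2$ boundary, Seo, Choi and Kim [SCK26] show that the standard surrogate has $\mathsf W_1$ and $\mathsf W_2$ bias of order exactly $\lambda$.

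These lower bounds concern penalties that vanish on $\mathcal K$, a property that the sampler never uses. This suggests the following question.

> Among all distributions with a $\lambda^{-2}$-smooth potential, which is closest to $\nu$, and how close is it?

Our contributions are the following.

- In Section 2.1, we move the penalty inward by $\sqrt{\pi/2}\,\lambda$. Theorem 1 shows that this lowers the bias to order $\lambda^{1+1/q}$, without any regularity assumption on $\partial\mathcal K$.
- Theorem 2 shows that no surrogate of the same smoothness, log-concave or not, achieves a better order.
- Theorem 3 gives the exact asymptotic optimum over log-concave surrogates. The constant depends on the target only through its weighted surface area. For $q>1$, the shifted Euclidean penalty attains it.
- In Section 2.3, we apply these results to the four Langevin algorithms of [YZY24]. The smoothness constant needed for accuracy $\varepsilon$ falls from order $\varepsilon^{-2}$ to $\varepsilon^{-4/3}$ in $\mathsf W_2$ and to $\varepsilon^{-1}$ in $\mathsf W_1$.

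Table 1 lists the resulting iteration complexities.

### 1.1 Related Works

Penalized Langevin algorithms are analyzed in [BDMP17, GHZ24, YZY24], and nonreversible versions in [ADW26]. Other methods treat the boundary directly, for example by projection [BEL18] or by rejection steps [KVZ24]. Samplers of the latter kind can depend polylogarithmically on the accuracy. Our subject is the approximation term in (1), and our complexity comparisons concern unadjusted samplers analyzed through that decomposition.

Displacing a boundary to cancel a first-order error is an old idea. It appears in the effective hard-sphere diameter of Barker and Henderson [BH67], in corrections for discretely monitored diffusions [BGK97, GM10], and in volume penalization for fluids [HVB21]. Our offset follows the Barker–Henderson mass-balance rule. To our knowledge, the resulting Wasserstein rate, its optimality over all smooth surrogates, and the exact constant are new. Section 3 compares our work with the two closest papers.

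**Notation.** Throughout, $p\ge2$ and $1\le q<\infty$. We write $|\cdot|$ for the Euclidean norm, $\mathcal B(t)$ for the closed centered ball of radius $t$, $\Pi_A$ for the Euclidean projection onto $A$, and $\mathcal H$ for $(p-1)$-dimensional Hausdorff measure. The conjugate exponent of $k$ is $k'$. Measures are identified with their densities. The Wasserstein distance is $\mathsf W_q(\mu,\nu)=\inf(\mathbb E|X-Y|^q)^{1/q}$, the infimum being over couplings of $\mu$ and $\nu$.

**Table 1.** Exponent $k$ in the iteration bound $\widetilde{\mathcal O}(\varepsilon^{-k})$. All columns use the same bounds on the sampling error. The unshifted column is due to [YZY24] for $\mathsf W_1$. For $\mathsf W_2$, it uses the bias bound of [SCK26], which assumes a $C^2$ boundary.

| Algorithm | Unshifted, $\mathsf W_1$ or $\mathsf W_2$ | Shifted, $\mathsf W_2$ | Shifted, $\mathsf W_1$ |
|---|---|---|---|
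| CLMC (Euler) | $4$ | $10/3$ | $3$ |
| CKLMC (kinetic) | $4$ | $3$ | $5/2$ |
| CRLMC (randomized midpoint) | $10/3$ | $22/9$ | $2$ |
| CRKLMC (kinetic randomized midpoint) | $8/3$ | $2$ | $5/3$ |

## 2 Main results

### 2.1 Shifted Smooth Approximations of the Target

**Assumption 1.** The set $\mathcal K$ is compact and convex, and $\mathcal B(r)\subset\mathcal K\subset\mathcal B(R)$ for some $0<r\le R$.

**Assumption 2.** The function $f:\mathbb R^p\to\mathbb R$ is convex and $M$-smooth, that is, $\nabla f$ is $M$-Lipschitz.

Define $w=e^{-f}/\int_{\mathcal K}e^{-f}$ on all of $\mathbb R^p$, so that $\nu=w\mathbf 1_{\mathcal K}$. Set
$$G=\max_{\mathcal K}|\nabla f|,\qquad \Lambda=\frac{p+GR+\sqrt M R}{r},\qquad P=\int_{\partial\mathcal K}w\,\mathrm d\mathcal H .$$
The signed distance $\operatorname{sd}(x)=\operatorname{dist}(x,\mathcal K)-\operatorname{dist}(x,\mathcal K^c)$ is convex and $1$-Lipschitz. Its sublevel sets $\mathcal K_t=\{\operatorname{sd}\le t\}$ satisfy
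$$(1-t/r)\mathcal K\subset\mathcal K_{-t}\subset\mathcal K\subset\mathcal K_t\subset(1+t/r)\mathcal K,\qquad 0\le t<r.\tag{2}$$
Let
$$\Psi(s)=\int_0^se^{-u^2/2}\,\mathrm du,\qquad a=\Psi(\infty)=\sqrt{\pi/2}.$$
Beyond a flat wall, a quadratic penalty leaves a Gaussian tail that holds as much mass as a slab of thickness $a\lambda$. We compensate by removing such a slab from $\mathcal K$. Our surrogates have the form
$$\mu^\lambda(x)\propto\exp\Big(-f(x)-\frac{d(x)^2}{2\lambda^2}\Big),\qquad 0<\lambda<r/a,$$
with one of the following choices of $d$.

**Example 2.1 (Shifted metric projection).** Take $d(x)=\operatorname{dist}(x,\mathcal K_{-a\lambda})$, and call the surrogate $\mu^{\mathsf E,\lambda}$. The penalty has gradient $\lambda^{-2}(x-\Pi_{\mathcal K_{-a\lambda}}x)$, so the potential is convex and $(M+\lambda^{-2})$-smooth, exactly as without the shift.

For a polytope, $\mathcal K_{-a\lambda}$ is obtained by moving each facet inward by $a\lambda$. For a ball, one reduces the radius. The Bregman penalty with matrix $Q\succ0$ is obtained by applying the construction in the coordinates $Q^{1/2}x$, and it inherits the orders in $\lambda$ proved below.

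**Example 2.2 (Shifted Gauge projection).** Let $g(x)=\inf\{t>0:x\in t\mathcal K\}$. Take $d(x)=\big(r(g(x)-1)+a\lambda\big)_+$, and call the surrogate $\mu^{\mathsf G,\lambda}$. The penalty is convex and uses the same oracle as the unshifted Gauge penalty.

If $\partial\mathcal K$ is $C^2$, the Hessian of $d^2/2$ on $\{d>0\}$ is $r^2\nabla g\nabla g^\top+r\,d\,\nabla^2g$. Since $|\nabla g|\le 1/r$ and $d\le rg$, the potential is $(M+M_0\lambda^{-2})$-smooth with $M_0=1+r^2\sup_{x\ne0}\|g(x)\nabla^2g(x)\|$. This is finite by homogeneity.

### 2.2 Wasserstein Distance Bounds and Their Optimality

Define $c_q>0$ by
$$c_q^q=\int_0^\infty\big(s-\Psi(s)\big)^qe^{-s^2/2}\,\mathrm ds .$$
In particular, $c_1=1-\pi/4$ and $c_2^2=\sqrt{\pi/2}\,(1+\pi/6)-\sqrt\pi\approx0.137$.

**Theorem 1.** *Let Assumptions 1–2 hold, and let $\mu^\lambda$ be $\mu^{\mathsf E,\lambda}$ or $\mu^{\mathsf G,\lambda}$.*

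**(a)** *There are universal constants $\alpha_0,C>0$ such that, whenever $\Lambda\lambda\le\alpha_0$,*
$$\mathsf W_1(\mu^\lambda,\nu)\le CR\,(\Lambda\lambda)^2,\qquad \mathsf W_2(\mu^\lambda,\nu)\le CR\,(\Lambda\lambda)^{3/2}.$$

**(b)** *For every $q>1$, we have $\mathsf W_q(\mu^\lambda,\nu)=\mathcal O(\lambda^{1+1/q})$ as $\lambda\to0$. Moreover,*
$$\mathsf W_q(\mu^{\mathsf E,\lambda},\nu)\le\big(c_qP^{1/q}+o(1)\big)\lambda^{1+1/q}.$$

To assess optimality, let $\mathcal S_\lambda$ be the set of probability densities $e^{-V}$ with $V:\mathbb R^p\to\mathbb R$ and $V-|\cdot|^2/(2\lambda^2)$ concave. It contains every density with a $\lambda^{-2}$-smooth potential. Let $\mathcal S_\lambda^{\rm lc}\subset\mathcal S_\lambda$ consist of those for which $V$ is also convex. These are exactly the log-concave densities with a $\lambda^{-2}$-smooth potential. No relation between $V$ and $(f,\mathcal K)$ is imposed.

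**Theorem 2.** *Under Assumptions 1–2, there is $c>0$, depending only on $\nu$, such that for all $\lambda\le r/20$, $q\ge1$ and $\mu\in\mathcal S_\lambda$,*
$$\mathsf W_q(\mu,\nu)\ge c\,\lambda^{1+1/q}.$$

Our main result identifies the constant in the log-concave class.

**Theorem 3.** *Let Assumptions 1–2 hold. Suppose that $q>1$, or that $q=1$ and $f$ is strongly convex. Then*
$$\lim_{\lambda\to0}\ \lambda^{-1-1/q}\inf_{\mu\in\mathcal S^{\rm lc}_\lambda}\mathsf W_q(\mu,\nu)=c_q\,P^{1/q}.$$
*For $q>1$, the limit is attained by $\mu^{\mathsf E,\bar\lambda}$, where $M+\bar\lambda^{-2}=\lambda^{-2}$.*

Thus, for $q>1$, no other projection or convex penalty profile of the same smoothness improves on the shifted Moreau envelope, even by a constant factor. Neither does the Gaussian convolution $\nu*\mathcal N(0,\lambda^2\mathbf I_p)$, which also belongs to $\mathcal S^{\rm lc}_\lambda$.

### 2.3 Improved Error Bounds for Constrained Langevin Algorithms

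We run the four algorithms of Table 1 on the shifted potential. The randomized midpoint discretization is due to [SL19], and the recursions are given in [YKD24]. Each chain starts at the minimizer of the potential. If $L$ is the smoothness constant of the potential, the kinetic chains use friction $\gamma=5L$ and initial velocity $\mathcal N(0,\gamma\mathbf I_p)$.

**Corollary 4.** *Let Assumptions 1–2 hold with $f$ $m$-strongly convex, and let $q\in\{1,2\}$. Use $\mu^{\mathsf E,\lambda}$, or $\mu^{\mathsf G,\lambda}$ if $\partial\mathcal K$ is $C^2$, with*
$$\lambda=c\,\Lambda^{-1}(\varepsilon/R)^{q/(q+1)}$$
*for a small universal constant $c$. For small $\varepsilon$ and a suitable step size, each algorithm achieves $\mathsf W_q(\nu_n,\nu)\le\varepsilon$ after $n=\widetilde{\mathcal O}(\varepsilon^{-k})$ iterations, with $k$ as in the shifted columns of Table 1. The hidden factor is polynomial in $p,R,\Lambda,1/m$, and also in $M_0$ in the Gauge case.*

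The gain is not specific to these sampling bounds. Suppose a sampler needs $\kappa^u\varepsilon^{-v}$ steps at condition number $\kappa$. The shift lowers its exponent from $2u+v$ to $2uq/(q+1)+v$. By Theorem 2, the order of the smoothness constant cannot be lowered further.

## 3 Relation to [YZY24] and [SCK26]

### 3.1 Comparison with [YZY24]

Assumption 3 of [YZY24] requires the penalty to vanish on $\mathcal K$. Ours do not, so Theorem 1 is consistent with their lower bound.

The offset must be tuned exactly. With an offset $\tilde a\lambda\ge0$ in Example 2.1, formula (3), Lemma 5 and (11) below give
$$\int we^{-d^2/2\lambda^2}\,\mathrm dx=1+(a-\tilde a)P\lambda+\mathcal O(\lambda^2).$$
Testing against a fixed bump function supported in the interior of $\mathcal K$ then gives $\mathsf W_1=\Omega(\lambda)$ for every $\tilde a\ne a$. The first-order bias is therefore a normalization error spread over the interior.

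We borrow from [YZY24] the strategy of transporting along rays and then estimating the remaining mismatch. Their map moves mass along whole rays from the origin. After the shift, mass balances locally, and our map acts only near and beyond the boundary. Their constant grows exponentially with the oscillation of $f$ and in general with $p$, whereas the bounds in Theorem 1(a) are polynomial. On the other hand, their bias bound does not need $f$ to be convex or smooth.

### 3.2 Comparison with [SCK26]

In our parametrization, Proposition 2.11 of [SCK26] gives $c\lambda\le\mathsf W_1\le\mathsf W_2\le C\lambda$ for the unshifted Euclidean surrogate on a $C^2$ body. The proof projects the exterior mass onto the boundary and controls its redistribution in a negative Sobolev norm. We also use such a norm, but we apply it to a residual of mass $\mathcal O(\lambda^2)$, and we allow corners. Their lower bound concerns one explicit density, while Theorems 2 and 3 hold uniformly over a class.

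## 4 Discussion

Several questions remain open. We determine the optimal order over $\mathcal S_\lambda$, but not the constant. For $q=1$ and merely convex $f$, our proof gives the order $\lambda^2$ and the lower bound $c_1P$ on the constant, but not its attainment. Theorem 3 is an asymptotic statement in fixed dimension, and we do not claim that the dependence on $p$ in Theorem 1(a) is sharp. Finally, if $\mathcal K$ is available only through a projection oracle, projecting onto $\mathcal K_{-a\lambda}$ may be harder than projecting onto $\mathcal K$. The best bias achievable with one projection onto $\mathcal K$ per gradient evaluation is unknown to us.

## Appendix A. Proofs of Section 2.2

**Additional Notation.** Put $\alpha=\Lambda\lambda$ and $b=a\lambda$. Let $\omega=w\circ\Pi_{\mathcal K}$, so that $\log\omega$ is $G$-Lipschitz on $\mathbb R^p$, and let $S(t)=\int_{\partial\mathcal K_t}\omega\,\mathrm d\mathcal H$. Constants $C$ are universal unless a dependence is indicated.

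Since $|\nabla\operatorname{sd}|=1$ almost everywhere, the coarea formula shows that the image of a density $\mu$ under $\operatorname{sd}$ has density $\int_{\partial\mathcal K_t}\mu\,\mathrm d\mathcal H$ for $t>-r$.

We also use the local Steiner formula [Sch14, Section 4.2]. For every convex body $A$, there are finite nonnegative measures $\Theta_0,\dots,\Theta_{p-1}$ on the pairs $(z,n)$, where $z\in\partial A$ and $n$ is an outer unit normal at $z$, such that
$$\int_{A^c}\phi\,\mathrm dx=\sum_{j=0}^{p-1}\int_0^\infty t^j\int\phi(z+tn)\,\mathrm d\Theta_j\,\mathrm dt\qquad\text{for all Borel }\phi\ge0.\tag{3}$$
The $z$-marginal of $\Theta_0$ is $\mathcal H$ restricted to $\partial A$. These are the support measures of $A$, reindexed and with binomial factors absorbed.

**Lemma 5.** *The following estimates hold.*

1. *$rP\le\int_{\partial\mathcal K}\langle z,n\rangle w\,\mathrm d\mathcal H\le r\Lambda$.*
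2. *$|\log(S(t)/P)|\le4\Lambda|t|$ for $|t|\le r/2$.*
3. *Let $0\le b\le r/2$, let $\Theta_j$ be the measures of $\mathcal K_{-b}$, and put $\sigma_j=\int w(z)\,\mathrm d\Theta_j$. Then $\sigma_0=S(-b)$, and $\sum_j\sigma_jt^j\le\sigma_0e^{4\Lambda t}$ for all $t\ge0$.*

All lemmas are proved in Section A.4.

### A.1 Proof of Theorem 1

The idea is to compress the Gaussian tail on each ray into the slab removed by the shift. This moves mass of order $\lambda$ over a distance of order $\lambda$, which produces the leading term. Curvature, corners and the variation of $f$ leave a residual of mass $\mathcal O(\lambda^2)$ near the boundary.

We take $\alpha\le\alpha_0\le1/64$. Then $\lambda\le r\alpha$ and $b\le r/2$. Let $\tilde\mu=we^{-d^2/2\lambda^2}$ be the unnormalized surrogate, and let $\mathcal A=\mathcal K\setminus(1-b/r)\mathcal K$.

**Lemma 6.** *In both examples, there is a map $T:\mathbb R^p\to\mathcal K$, equal to the identity on $\{d=0\}$, such that $T_\#\tilde\mu=(1+\eta)\nu$ for a function $\eta$ vanishing outside $\mathcal A$. It has the following properties.*

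1. *For every $k\ge1$, $\int|\eta|^k\mathrm d\nu\le C_{k,p}\,\alpha^2$. The constant is universal for $k\le2$.*
2. *For every $q\ge1$, $\int|x-Tx|^q\,\mathrm d\tilde\mu\le C_qR^q\alpha^{q+1}$. In Example 2.1, this integral is at most $(1+C_q\alpha)\,c_q^qP\lambda^{q+1}$.*

**Lemma 7.** *Every Lipschitz function $\phi\ge0$ on $\mathcal K$ satisfies $\int_{\mathcal A}\phi\,\mathrm d\nu\le2a\alpha\int(\phi+R|\nabla\phi|)\,\mathrm d\nu$.*

The next inequality is due to Peyre [Pey18] for $q=2$ and to Ledoux [Led17] in general.

**Lemma 8.** *Let $q>1$, and let $\nu'\ll\nu$ be a probability measure. If $\int u\,\mathrm d(\nu'-\nu)\le B\|\nabla u\|_{L^{q'}(\nu)}$ for all Lipschitz $u$, then $\mathsf W_q(\nu',\nu)\le qB$.*

**Proof of Theorem 1.** The total mass of $\tilde\mu$ is $N=1+\int\eta\,\mathrm d\nu$. By Lemma 6, $|N-1|\le C\alpha^2\le1/2$ if $\alpha_0$ is small enough. With $\nu'=T_\#\mu^\lambda$,
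$$\mathsf W_q(\mu^\lambda,\nu)\le\Big(\frac1N\int|x-Tx|^q\,\mathrm d\tilde\mu\Big)^{1/q}+\mathsf W_q(\nu',\nu).\tag{4}$$
By Lemma 6, the first term obeys all the bounds claimed in the theorem. To treat the second, let $u$ be Lipschitz, normalized so that $\int u\,\mathrm d\nu=0$. Then
$$\int u\,\mathrm d(\nu'-\nu)=\frac1N\int_{\mathcal A}u\,\eta\,\mathrm d\nu.\tag{5}$$
All norms below are taken with respect to $\nu$.

**Step 1: $q=1$.** If $u$ is $1$-Lipschitz, then $|u|\le2R$ on $\mathcal K$. Kantorovich duality and (5) give $\mathsf W_1(\nu',\nu)\le CR\alpha^2$.

**Step 2: $q=2$.** A log-concave measure on a convex set of diameter at most $2R$ satisfies $\|u\|_2\le(2R/\pi)\|\nabla u\|_2$ for centered $u$ [FNT12]. Lemma 7 with $\phi=u^2$ therefore gives
$$\int_{\mathcal A}u^2\,\mathrm d\nu\le C\alpha R^2\|\nabla u\|_2^2 .$$
Since $\|\eta\|_2\le C\alpha$, the right side of (5) is at most $CR\alpha^{3/2}\|\nabla u\|_2$. Lemma 8 completes the proof of (a).

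**Step 3: the residual is of lower order for every $q>1$.** In this step, constants may depend on $f$, $\mathcal K$, $r$, $R$ and $q$. Put $k=1+(q-1)(p-1)/p$. Then
$$1<k<q,\qquad k'\le(k'-1)q=\frac{q'p}{p-1}.$$
The density $w$ is bounded above and below on the Lipschitz domain $\mathcal K$. Hence the Sobolev–Poincaré inequality gives $\|u\|_{q'p/(p-1)}\le C\|\nabla u\|_{q'}$. By Lemma 7 and Hölder's inequality,
$$\int_{\mathcal A}|u|^{k'}\mathrm d\nu\le C\lambda\Big(\|u\|_{k'}^{k'}+\|u\|_{(k'-1)q}^{k'-1}\|\nabla u\|_{q'}\Big)\le C\lambda\|\nabla u\|_{q'}^{k'}.$$
As $\|\eta\|_k\le C\lambda^{2/k}$, the right side of (5) is at most $C\lambda^{2/k+1/k'}\|\nabla u\|_{q'}$. Lemma 8 yields
$$\mathsf W_q(\nu',\nu)\le C\lambda^{1+1/k}=o(\lambda^{1+1/q}),$$
which proves (b). ∎

### A.2 Proof of Theorem 2

A density in $\mathcal S_\lambda$ cannot collapse over a distance of order $\lambda$. We apply this observation to three parallel layers near the boundary.

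Write $x=(x',x_p)$. The function $\psi(x')=\max\{t:(x',t)\in\mathcal K\}$ is concave on $\{|x'|\le r\}$, with values in $[0,R]$. On $\{|x'|\le r/2\}$, it is therefore $(2R/r)$-Lipschitz, and it is at least $r/2$ there because $\mathcal B(r)\subset\mathcal K$.

On the cylinder $\{|x'|\le r/2\}$, the height $h(x)=x_p-\psi(x')$ is $\ell$-Lipschitz with $\ell=1+2R/r$. Points of the cylinder with $h>0$ lie outside $\mathcal K$, and those with $-r/2\le h\le0$ lie in $\mathcal K$. Define
$$A(\rho,I)=\{x:|x'|\le\rho,\ h(x)\in\lambda I\},\qquad A_0=A(r/4,[-4,-1]),\qquad A_\pm=A_0\pm v,$$
where $v=5\lambda e_p$.

If $\mu=e^{-V}\in\mathcal S_\lambda$, then $V(x+v)+V(x-v)\le2V(x)+25$. By the Cauchy–Schwarz inequality,
$$\mu(A_0)^2\le e^{25}\mu(A_+)\,\mu(A_-).\tag{6}$$

Let $(X,Y)$ be any coupling of $\mu$ and $\nu$, and put $\theta=\mathbb P(|X-Y|>\lambda/(2\ell))$. Outside this event, the following hold almost surely:

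- $X\notin A_+$, since otherwise $h(Y)>0$;
- $X\in A_-$ implies $Y\in A(r/2,[-10,-5])$;
- $Y\in A(r/8,[-3,-2])$ implies $X\in A_0$.

The two sets in which $Y$ is placed lie in $\mathcal K$ and have volume proportional to $\lambda$. Hence, for constants $0<c_0\le C_0$ depending on $\nu$,
$$\mu(A_+)\le\theta,\qquad\mu(A_-)\le\theta+C_0\lambda,\qquad\mu(A_0)\ge c_0\lambda-\theta .$$
Either $\theta\ge c_0\lambda/2$, or (6) gives $c_0^2\lambda^2/4\le2e^{25}C_0\lambda\theta$. In both cases $\theta\ge c'\lambda$ for some $c'\in(0,1]$. Consequently,
$$(\mathbb E|X-Y|^q)^{1/q}\ge\frac{\lambda}{2\ell}\,\theta^{1/q}\ge\frac{c'}{2\ell}\,\lambda^{1+1/q}.\qquad∎$$

### A.3 Proof of Theorem 3

Steps 1–3 prove the lower bound for every $q\ge1$. Log-concavity prevents the surrogate from exceeding the target density near the boundary. Smoothness then prevents it from decaying faster than a half-Gaussian. The signed distance reduces the problem to transport on the line.

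Consider a sequence $\lambda\to0$ and densities $\mu=e^{-V}\in\mathcal S_\lambda^{\rm lc}$, with the index suppressed. For the lower bound, we may assume that
$$\mathsf W_q^q(\mu,\nu)\le C_*P\lambda^{q+1}$$
for some finite $C_*$. Fix $\beta>1$.

**Step 1: no overshoot.** We claim that there is $\rho>0$ such that, for all small $\lambda$,
$$\mu(x)<\beta\,\omega(z)\qquad\text{whenever }\operatorname{dist}(z,\mathcal K)\le\rho\text{ and }|x-z|\le\rho.\tag{7}$$

Log-concave densities that converge weakly to a density converge to it almost everywhere [CS10, Proposition 2]. Convex functions that converge to finite limits on a dense subset of an open convex set converge uniformly on its compact subsets [Roc70, Theorem 10.8]. Thus $V\to-\log w$ uniformly on compact subsets of the interior of $\mathcal K$.

Let $\theta\in(0,1/4)$ and $\rho=\theta r/2$. For $x,z$ as in (7), the inclusions (2) give $x\in(1+\theta)\mathcal K$. The points $x_1=(1-\theta)x$ and $x_2=(1-2\theta)x$ then lie in $(1-\theta^2)\mathcal K$, within distance $CR\theta$ of $\Pi_{\mathcal K}z$. Since $x_1$ is the midpoint of $x$ and $x_2$,
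$$V(x)\ge2V(x_1)-V(x_2)\ge-\log\omega(z)-CGR\theta-o(1),$$
uniformly in $x$ and $z$. A small $\theta$ gives (7).

By Lemma 5, we may decrease $\rho$ so that also $P/\beta\le S(t)\le\beta P$ for $|t|\le\rho$.

**Step 2: a reverse isoperimetric inequality.** Define $I:[0,\infty)\to[0,1]$ by
$$I\big(a-\Psi(s)\big)=e^{-s^2/2}\quad(s\ge0),\qquad I(0)=0,\qquad I=1\text{ on }[a,\infty).$$
Since $I'(a-\Psi(s))=s$, the function $I$ is nondecreasing and concave.

Let $|t|\le\rho$, let $z\in\partial\mathcal K_t$, and let $n$ be an outer unit normal at $z$. Put $J(z,n)=\int_0^\infty\mu(z+\lambda sn)\,\mathrm ds$. By (7), we can write $\mu(z)=\beta\omega(z)e^{-\sigma^2/2}$ with $\sigma>0$.

Suppose first that $\lambda\sigma\le\rho$. The function
$$v(s)=V(z+\lambda sn)-(s+\sigma)^2/2$$
is concave, and (7) gives $v(-\sigma)\ge-\log(\beta\omega(z))=v(0)$. Hence $v(s)\le v(0)$ for all $s\ge0$, which means
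$$\mu(z+\lambda sn)\ge\beta\omega(z)\,e^{-(s+\sigma)^2/2}.$$
Integrating gives $J\ge\beta\omega(z)(a-\Psi(\sigma))$, and so $e^{-\sigma^2/2}\le I\big(J/(\beta\omega(z))\big)$.

If instead $\lambda\sigma>\rho$, then $e^{-\sigma^2/2}\le e^{-\rho^2/2\lambda^2}$. In both cases,
$$\mu(z)\le\beta\omega(z)\Big[I\Big(\frac{J(z,n)}{\beta\omega(z)}\Big)+e^{-\rho^2/2\lambda^2}\Big].$$

Let $F(t)=\mu(\mathcal K_t^c)$. Keeping only the term $j=0$ in (3) for the body $\mathcal K_t$ gives $F(t)\ge\lambda\int J\,\mathrm d\Theta_0$. We integrate the last display against $\Theta_0$ and apply Jensen's inequality to the probability measure $\omega\,\Theta_0/S(t)$. By the coarea formula, this yields
$$-F'(t)\le\beta^2P\Big[I\Big(\frac{F(t)}{\lambda P}\Big)+e^{-\rho^2/2\lambda^2}\Big]\qquad\text{for a.e. }|t|\le\rho.\tag{8}$$

**Step 3: comparison of quantiles.** For $0<y<1/(\lambda P)$, define the decreasing functions $x(y)$ and $x_0(y)$ by
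$$\mu\big(\operatorname{sd}>\lambda x(y)\big)=\nu\big(\operatorname{sd}>\lambda x_0(y)\big)=\lambda Py,$$
and put $\Delta=x-x_0$. The map $\operatorname{sd}$ is $1$-Lipschitz, and the monotone coupling is optimal on the line. Therefore
$$\int_0^{1/(\lambda P)}|\Delta(y)|^q\,\mathrm dy\le\frac{\mathsf W_q^q(\mu,\nu)}{P\lambda^{q+1}}\le C_*.\tag{9}$$
For $-r/2\le t\le0$, we have $\nu(\operatorname{sd}>t)=\int_t^0S$. Lemma 5 thus shows that $x_0(y)\to-y$ uniformly on bounded sets.

Fix $0<y_0<a<Y$. Using monotonicity and (9) on the intervals $(0,y_0)$ and $(2Y,3Y)$, we obtain for small $\lambda$
$$x(y_0)\le(C_*/y_0)^{1/q},\qquad x(2Y)\ge-3Y-1-(C_*/Y)^{1/q}.$$
So $|\lambda x(y)|\le\rho$ on $[y_0,2Y]$ for small $\lambda$, and (8) applies there.

The inverse function $y(x)=F(\lambda x)/(\lambda P)$ is absolutely continuous. Since $I(y_0)>0$, it satisfies $-\mathrm dy/\mathrm dx\le\beta^3I(y)$ almost everywhere on this range, for small $\lambda$. Integration gives
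$$x(y)-x(y_1)\ge\beta^{-3}\int_y^{y_1}\frac{\mathrm du}{I(u)},\qquad y_0\le y\le y_1\le2Y.$$

By (9), we can choose $y_1\in[Y,2Y]$ with $|\Delta(y_1)|\le(C_*/Y)^{1/q}$. Let $\Delta_*(y)=\int_y^a(1/I(u)-1)\,\mathrm du$. Then, uniformly for $y\in[y_0,a]$,
$$\Delta(y)\ge\beta^{-3}\Delta_*(y)-2Y(1-\beta^{-3})-(C_*/Y)^{1/q}-o(1).\tag{10}$$
Insert the positive part of (10) into (9). Let $\lambda\to0$, then $\beta\downarrow1$, then $Y\to\infty$, and finally $y_0\downarrow0$. We obtain
$$\liminf\frac{\mathsf W_q^q(\mu,\nu)}{P\lambda^{q+1}}\ge\int_0^a\Delta_*(y)^q\,\mathrm dy .$$
The substitution $y=a-\Psi(s)$ gives $\Delta_*(y)=s-\Psi(s)$, so the right side equals $c_q^q$.

**Step 4: attainment.** For $q>1$, we have $\mu^{\mathsf E,\bar\lambda}\in\mathcal S_\lambda^{\rm lc}$ and $\bar\lambda/\lambda\to1$, so Theorem 1(b) applies.

For $q=1$, the residual can contribute at the leading order, and we cancel it by a small tilt in the interior. Take $T$ and $\eta$ from Lemma 6 for Example 2.1. Fix $\theta\in(0,1/4)$ and a smooth probability density $\chi$ supported in $\mathcal B(\theta r)$. Set
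$$\varphi(x)=\frac1{w(x)}\int\chi\big(x-(1-2\theta)y\big)\,\eta(y)\,\nu(\mathrm dy).$$
This function is supported in $(1-\theta)\mathcal K$. For fixed $\theta$, both $\sup|\varphi|$ and the Lipschitz constant of $\nabla\varphi$ are $\mathcal O(\lambda^2)$. As $f$ is strongly convex, the potential of $e^{-\varphi}\tilde\mu$ is convex and $(M+1+\lambda^{-2})$-smooth for small $\lambda$.

For small $\lambda$, we also have $d=0$ on the support of $\varphi$. The tilt therefore leaves the unnormalized cost of $T$ unchanged, and it replaces $\eta$ by
$$\eta+e^{-\varphi}-1=\eta-\varphi+\mathcal O(\lambda^4).$$
For every $1$-Lipschitz $u$, Fubini's theorem gives
$$\Big|\int u\,(\eta-\varphi)\,\mathrm d\nu\Big|\le3\theta R\int|\eta|\,\mathrm d\nu\le C\theta R\Lambda^2\lambda^2 .$$
By (4) and (5), the normalized tilted measure is within $(c_1P+C\theta R\Lambda^2+o(1))\lambda^2$ of $\nu$ in $\mathsf W_1$. Multiplying $\lambda$ by a factor $1+o(1)$ makes the smoothness constant exactly $\lambda^{-2}$. Letting $\theta\downarrow0$ completes the proof. ∎

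### A.4 Proofs of Auxiliary Lemmas

**Proof of Lemma 5.** We have $\langle z,n\rangle\ge r$ on $\partial\mathcal K$, and the divergence theorem gives
$$\int_{\partial\mathcal K}\langle z,n\rangle w\,\mathrm d\mathcal H=\int\big(p-\langle x,\nabla f\rangle\big)\,\mathrm d\nu\le p+GR .$$
This proves the first claim.

For the other two, let $\log\omega_0$ be $G$-Lipschitz, and write $\Sigma(A)=\int_{\partial A}\omega_0\,\mathrm d\mathcal H$. Consider convex bodies $A\subset A'\subset(1+\theta)A$ with $A\subset\mathcal B(R)$. The projection $\Pi_A$ maps $\partial A'$ onto $\partial A$, is $1$-Lipschitz, and moves these points by at most $\theta R$. Hence $\Sigma(A)\le e^{G\theta R}\Sigma(A')$. In the same way,
$$\Sigma(A')\le e^{G\theta R}\,\Sigma\big((1+\theta)A\big)\le e^{2G\theta R}(1+\theta)^{p-1}\Sigma(A).$$
Thus $|\log(\Sigma(A')/\Sigma(A))|\le2\theta r\Lambda$. The second claim follows from (2), with $\omega_0=\omega$ and $\theta=2|t|/r$.

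For the third, take $A=\mathcal K_{-b}$ and $\omega_0=w\circ\Pi_A$. Since $\mathcal B(r/2)\subset A$, we have $A+\mathcal B(t)\subset(1+2t/r)A$. By (3) and the coarea formula, $\sum_j\sigma_jt^j=\Sigma(A+\mathcal B(t))$ for almost every $t>0$. The bound follows for these $t$, and then for all $t\ge0$ by continuity. ∎

**Proof of Lemma 6.** If $y\in\mathcal K$ and $|x-y|\le R\lambda s/r$, then convexity and smoothness of $f$ give
$$e^{-\alpha s-\alpha^2s^2/2}\le\frac{w(x)}{w(y)}\le e^{\alpha s}.\tag{11}$$

**I. Metric projection.** Let $A=\mathcal K_{-b}$ and $A'=A+\mathcal B(b)\subset\mathcal K$. Write each $x\notin A$ as $x=z+\lambda sn$, with $z=\Pi_Ax$, $|n|=1$ and $s>0$. Define
$$Tx=y=z+\lambda\Psi(s)\,n .$$
By (3), (11) and Lemma 5,
$$\int|x-Tx|^q\,\mathrm d\tilde\mu\le\lambda^{q+1}\sigma_0\int_0^\infty\big(s-\Psi(s)\big)^qe^{5\alpha s-s^2/2}\,\mathrm ds\le(1+C_q\alpha)\,c_q^qP\lambda^{q+1}.$$
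Since $P\lambda\le\alpha$ and $\lambda\le R\alpha$, this proves the second claim.

To identify $\eta$, consider the finite measure on tuples $(j,s,z,n)$ given by
$$\mathrm d\mathfrak m=w(y)\,\big(\lambda\Psi(s)\big)^j\,\lambda e^{-s^2/2}\,\mathrm ds\,\mathrm d\Theta_j ,$$
and put
$$\xi=\Big(\frac{s}{\Psi(s)}\Big)^j\frac{w(x)}{w(y)} .$$
Formula (3) with $t=\lambda\Psi(s)$ shows that the image of $\mathfrak m$ under $y$ is $\nu$ restricted to $A'\setminus A$. Formula (3) with $t=\lambda s$ shows that the image of $\xi\mathfrak m$ is $T_\#(\tilde\mu|_{A^c})$.

Therefore $\eta=0$ on $A$, which contains $(1-b/r)\mathcal K$, and $\eta=-1$ on $\mathcal K\setminus A'$. On $A'\setminus A$, the function $\eta$ is the conditional mean of $\xi-1$ given $y$. Jensen's inequality yields
$$\int|\eta|^k\,\mathrm d\nu\le\nu(\mathcal K\setminus A')+\int|\xi-1|^k\,\mathrm d\mathfrak m .$$
We bound the right side in three parts, using $w(y)\le e^{a\alpha}w(z)$ and $\lambda\sigma_0\le C\alpha$.

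*The set missed by $T$.* Lemma 5 gives $\nu(\mathcal K\setminus A)=\int_{-b}^0S\le bPe^{4a\alpha}$. The term $j=0$ of (3) gives $\nu(A'\setminus A)\ge b\sigma_0e^{-Gb}\ge bPe^{-5a\alpha}$. Subtracting, $\nu(\mathcal K\setminus A')\le C\alpha^2$.

*The term $j=0$.* By (11), $|\xi-1|\le\alpha(1+s)^2e^{\alpha s}$. This term contributes at most $C_k\alpha^{k+1}$.

*The terms $j\ge1$.* Both $\xi$ and $1$ lie in $[0,(s/\Psi(s))^je^{\alpha s}]$, so $|\xi-1|\le(s/\Psi(s))^je^{\alpha s}$. From $\Psi(s)\ge e^{-1/2}\min(s,1)$, we get
$$\frac{s^k}{\Psi(s)^{k-1}}\le\zeta(s):=2^{k-1}(1+s)^k .$$
These terms therefore contribute at most
$$C\lambda\int_0^\infty e^{k\alpha s-s^2/2}\sum_{j\ge1}\sigma_j\big(\lambda\zeta(s)\big)^j\,\mathrm ds .$$
By Lemma 5, the sum is at most $\sigma_0(e^{4\alpha\zeta}-1)\le4\alpha\sigma_0\zeta e^{4\alpha\zeta}$. If $k\le2$, then $4\alpha\zeta\le(1+s^2)/4$, and the contribution is at most $C\alpha^2$. For general $k$, since $\zeta\ge1$, the sum is also at most $\zeta^{p-1}\sigma_0(e^{4\alpha}-1)$, which gives $C_{k,p}\alpha^2$.

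**II. Gauge projection.** In the coordinates $x=uz$, with $z\in\partial\mathcal K$ and $u>0$, we have $\mathrm dx=u^{p-1}\langle z,n\rangle\,\mathrm du\,\mathrm d\mathcal H(z)$. On $\{d>0\}$, write $u=1-b/r+\lambda s/r$, so that $d(x)=\lambda s$. Define
$$Tx=y=\bar uz,\qquad\bar u=1-b/r+\lambda\Psi(s)/r\in[1/2,1).$$
This maps $\{d>0\}$ bijectively onto $\mathcal A\setminus\partial\mathcal K$, and
$$1+\eta(y)=(u/\bar u)^{p-1}\,\frac{w(x)}{w(y)}.$$
Since $1\le(u/\bar u)^{p-1}\le e^{2\alpha s}$, the bound (11) gives $|\eta(y)|\le3\alpha(1+s)^2e^{3\alpha s}$. We also have $|x-y|\le R\alpha s$.

In the coordinates $(s,z)$, both $\tilde\mu(\mathrm dx)$ and $\nu(\mathrm dy)$ are at most
$$Ce^{2\alpha s-s^2/2}\,\mathrm ds\cdot\frac\lambda r\,\langle z,n\rangle\,w(z)\,\mathrm d\mathcal H(z).$$
By Lemma 5, the second factor has total mass at most $\alpha$. Integration gives $\int|\eta|^k\mathrm d\nu\le C_k\alpha^{k+1}$ and $\int|x-Tx|^q\mathrm d\tilde\mu\le C_qR^q\alpha^{q+1}$. ∎

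**Proof of Lemma 7.** By the divergence theorem, for $1/2\le u\le1$,
$$\frac{\mathrm d}{\mathrm du}\int_{u\mathcal K}\phi w\,\mathrm dx=\frac1u\int_{u\mathcal K}\operatorname{div}(x\,\phi w)\,\mathrm dx\le2\int\big((p+GR)\phi+R|\nabla\phi|\big)\,\mathrm d\nu .$$
Integrate over $u\in[1-b/r,1]$, and use $1\le p+GR\le r\Lambda$. ∎

**Proof of Lemma 8.** We recall the argument to show that the boundary causes no difficulty. For bounded Lipschitz $\phi$, let
$$u_t(x)=\inf_y\Big\{\phi(y)+\frac{|x-y|^q}{qt^{q-1}}\Big\}.$$
This function is Lipschitz in $(t,x)$ and satisfies $\partial_tu_t=-|\nabla u_t|^{q'}/q'$ almost everywhere. Put $\theta_t=1-(1-t)^q$ and $\nu_t=(1-\theta_t)\nu+\theta_t\nu'$. For almost every $t\in(0,1)$, the hypothesis and Young's inequality give
$$\frac{\mathrm d}{\mathrm dt}\int u_t\,\mathrm d\nu_t\le\dot\theta_tB\|\nabla u_t\|_{L^{q'}(\nu)}-\frac{1-\theta_t}{q'}\|\nabla u_t\|_{L^{q'}(\nu)}^{q'}\le\frac{(\dot\theta_tB)^q}{q(1-\theta_t)^{q-1}}=\frac{(qB)^q}q .$$
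Hence $\int u_1\,\mathrm d\nu'-\int\phi\,\mathrm d\nu\le(qB)^q/q$. By Kantorovich duality, the supremum of the left side over $\phi$ is $\mathsf W_q^q(\nu',\nu)/q$. ∎

## Appendix B. Proof of Corollary 4

Let $\mu$ have a twice differentiable, $m$-strongly convex and $L$-smooth potential. Put $\kappa=L/m$, and let $\delta\in(0,0.1)$ be small. With the initialization of Section 2.3 and a suitable step size, each algorithm achieves $\mathsf W_2(\nu_n,\mu)\le\delta\sqrt{p/m}$ within $\mathcal O(\mathsf N\log(1/\delta))$ iterations, where $\mathsf N$ is as follows.

| Algorithm | $\mathsf N$ | Source |
|---|---|---|
| Euler | $\kappa\delta^{-2}$ | [DMM19]; see [YKD24, Section 2] |
| Kinetic | $\kappa^{3/2}\delta^{-1}$ | [YKD24, Theorem 3] |
| Randomized midpoint | $\kappa\delta^{-1}+\kappa^{4/3}\delta^{-2/3}$ | [YKD24, Theorem 1] |
| Kinetic randomized midpoint | $\kappa\delta^{-2/3}+\kappa^{7/6}\delta^{-1/3}$ | [YKD24, Theorem 2] |

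These bounds extend to potentials that only have a Lipschitz gradient. Indeed, mollification preserves $m$ and $L$, and the mollified gradients converge uniformly. The minimizers therefore converge, and so do the targets and the laws of the $n$-th iterates in $\mathsf W_2$.

By Theorem 1(a), the stated choice of $\lambda$ gives $\mathsf W_q(\mu^\lambda,\nu)\le\varepsilon/2$. Since $M\le\Lambda^2$, the condition number satisfies
$$\kappa\le CM_0\,m^{-1}\Lambda^2(R/\varepsilon)^{2q/(q+1)},$$
with $M_0=1$ in the Euclidean case. Take $\delta=(\varepsilon/2)\sqrt{m/p}$, and apply (1) together with $\mathsf W_1\le\mathsf W_2$.

For $q=1$, we have $\kappa=\mathcal O(\varepsilon^{-1})$, and the four exponents are
$$3,\qquad\tfrac52,\qquad2,\qquad\max\big(\tfrac53,\tfrac32\big)=\tfrac53 .$$
For $q=2$, we have $\kappa=\mathcal O(\varepsilon^{-4/3})$, and they are
$$\tfrac{10}3,\qquad3,\qquad\max\big(\tfrac73,\tfrac{22}9\big)=\tfrac{22}9,\qquad\max\big(2,\tfrac{17}9\big)=2 .\qquad∎$$
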